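# Smoothed Clearing of Financial Networks with Derivatives: Exponential Only in the Number of Naked Reference Banks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clearing a network of debts and credit default swaps (CDSes) is FIXP-complete, and deciding whether a given bank can be solvent is ∃ℝ-complete. Ioannidis, de Keijzer and Ventre gave a polynomial-time algorithm under two simultaneous restrictions: a fully funded central CDS debtor and a ban on naked CDSes. They asked for the smoothed complexity of the problem.

We address this question for proportional payments without default costs. The contracts are arbitrary and CDS debtors may default. Only the external assets are random, with uncertainty $\sigma$ relative to the size of each bank. Let $k$ be the number of banks referenced by naked CDSes. We prove the following.

1. *All* clearing vectors can be listed, each to $b$ binary digits and with its exact set of defaulting banks. The expected time is $(34/\sigma)^{k+1}$ times a polynomial in $b$ and the input length, and the failure probability is at most $2^{-b}$.
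2. Under the randomised Exponential Time Hypothesis, the exponent cannot be lowered to $o(k)$, even for deciding whether a given bank can be solvent. Without noise, this decision is NP-hard with two CDSes.
3. For unrestricted $k$, finding the digits of one clearing vector reduces with high probability to a problem in PPAD. It is PPAD-hard under randomised reductions already for $\sigma=1/100$.

## 1 Introduction

Does the hardness of clearing survive when balance sheets are slightly uncertain? Must a regulator ban every speculative derivative in order to compute the outcomes of a shock? If some are allowed, which quantity should be kept small?

For networks of simple debts, Eisenberg and Noe [EN01] showed that clearing recovery rates can be computed in polynomial time. Schuldenzucker, Seuken and Battiston [SSB17, SSB20] added credit default swaps, which pay according to the losses of a third bank, the reference bank. A network can then have many clearing vectors, and they can be irrational. Finding a *weak* approximation, which nearly satisfies the clearing conditions, is PPAD-complete [SSB17]. Finding a *strong* approximation, which is near an exact clearing vector, is $\mathsf{FIXP}_a$-complete [IKV22].

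Ioannidis, de Keijzer and Ventre [IKV23] gave two exact algorithms. Both assume a *central CDS debtor*, a single bank that writes all CDSes and can always pay them. The first solves up to $2^n$ linear programs for $n$ banks. The second takes polynomial time, but also needs every CDS to be *covered*, meaning that it insures a debt owed to its holder. Other CDSes are called *naked*. Their paper proposes the smoothed complexity of clearing as a direction for research.

**Contribution.** We let an adversary choose all contracts and the distribution of the external assets. The only requirement is that each bank's external assets keep an uncertainty of $\sigma$ times its size. Payments are proportional and there are no default costs. Our parameter is the number $k$ of banks on which naked CDSes are written.

> **Main Theorem 1 (informal).** With probability at least $1-2^{-b}$, one can list the first $b$ digits and the exact default set of every clearing vector. The expected time is $(34/\sigma)^{k+1}$ times a polynomial in $b$ and the input length.

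The proof has three parts. First, once the rates of the $k$ reference banks are fixed, conservation of money prevents the rest of the network from amplifying errors, and the noise makes it quick to clear. Second, we search the $k$ rates by subdivision, and bound the expected number of surviving cells independently of both the precision and $n$. Third, with high probability every sufficiently accurate solution shares its digits with an exact one.

> **Main Theorem 2 (informal).** Under the randomised Exponential Time Hypothesis, deciding whether a given bank can be solvent requires an exponent linear in $k$. Without noise it is NP-hard for two CDSes. Both statements hold with a central CDS debtor.

> **Main Theorem 3 (informal).** For unrestricted $k$, finding the digits of one clearing vector reduces with high probability to a PPAD problem. It is PPAD-hard under randomised reductions for $\sigma=1/100$.

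**Significance of the results.** The algorithm takes expected polynomial time when $k$ is fixed and $1/\sigma$ is polynomial, and also when $\sigma$ is fixed and $k=O(\log n)$. Under noise, therefore, the central debtor of [IKV23] can be dropped, and the ban on naked CDSes can be replaced by a short list of permitted reference banks. The numbers of contracts, sellers and buyers need no limit. Since all clearing vectors are listed, one can also select among them, for example to minimise the number of defaults.

**Related work.** The hardness constant for weak approximation in [IKV23] was improved by Dohn, Hansen and Klinkby [DHK24], for a variant of the definition. Čertík [Č26] recently located the worst-case threshold at about $0.2712$. Selecting a best clearing vector is NP-hard to approximate [PW20], and deciding whether a bank can be solvent is ∃ℝ-complete [DHK24]. These reductions use unboundedly many CDSes.

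Without naked CDSes the clearing map is monotone, and iteration gives a weak $\epsilon$-approximation in time polynomial in $1/\epsilon$ [SSB17, SSB20]. We use this monotonicity. Under noise, our case $k=0$ gives a strong approximation in time polynomial in $\log(1/\epsilon)$.

Smoothed analysis is due to Spielman and Teng [ST04], and our bounded-density model follows Beier and Vöcking [BV06]. Lemma 2 is a form of the principle that monotone conservative maps are $\ell_1$-nonexpansive [CT80]; see [EN01] for debt networks. Discarding cells by a Lipschitz test is classical [Sh72]. Lemma 5 is a quantitative Sard argument in the spirit of Yomdin [Y83]. Section 4.1 adapts Smale's device for embedding arbitrary dynamics in a competitive system [Sm76].

## 2 Preliminaries

**Financial networks.** The banks form a set $N$ of size $n$, and bank $i$ has external assets $e_i\ge0$. A debt from $i$ to $j$ has notional $c_{i,j}\ge0$. A CDS with debtor $i$, holder $j$ and reference bank $R$ has notional $c^R_{i,j}\ge0$. Notionals are rational, and the banks in a contract are distinct. For recovery rates $r\in[0,1]^N$, liabilities and assets are

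$$l_{i,j}(r)=c_{i,j}+\sum_R(1-r_R)c^R_{i,j},\qquad l_i(r)=\sum_j l_{i,j}(r),\qquad a_i(r)=e_i+\sum_j r_jl_{j,i}(r).$$

**Definition 1 (Clearing vector).** A vector $r\in[0,1]^N$ is *clearing* if $r_i=\min\{1,a_i(r)/l_i(r)\}$ for every $i$, with $r_i=1$ when $l_i(r)=0$. Bank $i$ is *solvent* if $r_i=1$ and *defaults* otherwise.

The *$b$-digit report* of $r$ rounds each coordinate down to a multiple of $2^{-b}$. It shows exactly which banks default. The problem SURVIVAL asks whether a given bank is solvent in some clearing vector.

Define the *net outflow* of bank $i$ by

$$\Psi_i(r)=r_il_i(r)-\sum_jr_jl_{j,i}(r).$$

This polynomial has degree at most two and does not depend on $e$, and $\sum_i\Psi_i\equiv0$. In our networks every bank has positive external assets (almost surely) or owes a debt. Hence $r$ is clearing exactly when

$$\Psi_i(r)\le e_i\ \text{ for all } i,\quad\text{with equality if } r_i<1. \tag{1}$$

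Write $t^+=\max\{t,0\}$. The *error* of bank $i$ is $\mathrm{err}_i(r)=|\Psi_i(r)-e_i|$ if $r_i<1$, and $(\Psi_i(r)-e_i)^+$ if $r_i=1$. We put $\mathrm{err}_S=\sum_{i\in S}\mathrm{err}_i$ and $\mathrm{err}=\mathrm{err}_N$. For vectors, a set as subscript denotes restriction.

**Definition 2 (Naked reference bank).** Bank $R$ is a *naked reference bank* if $\sum_ic^R_{i,j}>c_{R,j}$ for some $j$. We write $X$ for the set of these banks, $k=|X|$ and $Y=N\setminus X$.

**Definition 3 (Smooth network).** Let $\sigma\in(0,1]$. Give each bank a *size* $M_i>0$, at least the total notional of the contracts in which it is the debtor or the reference bank. The network is *$\sigma$-smooth* if $e$ is a random vector in $[0,E]^N$ and each $e_i$, conditional on the other coordinates, has density at most $1/(\sigma M_i)$.

For example, one may take any bounded random assets, correlated or not, and add independent uniform noise from $[0,\sigma M_i]$. By the chain rule, for every $A\subseteq N$ the density of $e_A$, conditional on any of the other coordinates, is at most $\prod_{i\in A}(\sigma M_i)^{-1}$.

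An algorithm receives the rational data $(N,c,M,\sigma,E)$, of bit length $|\mathcal F|$, and may read any number of binary digits of $e$. It need not know the distribution. We count bit operations.

Let $\|v\|_M=\sum_iM_i|v_i|$. A contract's payment depends only on the rates of its debtor and its reference bank, and it appears in two coordinates of $\Psi$. Therefore, on the cube,

$$\|\Psi(r)-\Psi(r')\|_1\le2\|r-r'\|_M. \tag{2}$$

Let $K$ be the least power of two that is at least $n$, $E$, $2\sum_iM_i$ and $\max_i(\sigma M_i)^{-1}$. Then $\log K$ is polynomial in $|\mathcal F|$. Counting contracts in the same way shows that, in Euclidean operator norm, the Jacobian $\Psi'$ has norm at most $K$ on the cube and is $K$-Lipschitz on $\mathbb R^N$.

## 3 Listing all clearing vectors

We first study the banks in $Y$ with the rates of $X$ held fixed. We then show how small errors determine exact digits, and finally search over the rates of $X$.

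### 3.1 Fixing the naked reference banks

For $R\in Y$ and $i\ne R$, Definition 2 gives

$$\frac{\partial\Psi_i}{\partial r_R}=-r_i\sum_jc^R_{i,j}-l_{R,i}(r)+\sum_jr_jc^R_{j,i}\ \le\ -c_{R,i}+\sum_jc^R_{j,i}\ \le\ 0. \tag{3}$$

**Lemma 1.** *Suppose $r_X=r'_X$. Let $S\subseteq N$ be such that $r_i\ge r_i'$ on $S$ and $r_i\le r'_i$ outside $S$. Then $\sum_{i\in S}\Psi_i(r)\ge\sum_{i\in S}\Psi_i(r')$.*

*Proof.* By (3), the sum is nonincreasing in each coordinate of $Y\setminus S$. It equals $-\sum_{i\notin S}\Psi_i$, so it is nondecreasing in each coordinate of $Y\cap S$. ∎

The constants in the next bound do not depend on the number of banks.

**Lemma 2.** *For all $r,r'\in[0,1]^N$,*

$$\|\Psi_X(r)-\Psi_X(r')\|_1\le2\|r_X-r'_X\|_M+\mathrm{err}_Y(r)+\mathrm{err}_Y(r').$$

*Proof.* Put $\Delta=\Psi(r)-\Psi(r')$. For $i\in Y$ with $r_i\ne r'_i$, let $s_i$ be the sign of $r_i-r'_i$. For all other banks, choose $s_i\in\{-1,1\}$ with $s_i\Delta_i=-|\Delta_i|$.

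If $i\in Y$ and $r_i>r_i'$, then $r'_i<1$. Thus $\Psi_i(r')\ge e_i-\mathrm{err}_i(r')$, while $\Psi_i(r)\le e_i+\mathrm{err}_i(r)$. So $s_i\Delta_i\le\mathrm{err}_i(r)+\mathrm{err}_i(r')$, and the case $r_i<r_i'$ is symmetric. Summing,

$$\langle s,\Delta\rangle\le\mathrm{err}_Y(r)+\mathrm{err}_Y(r')-\|\Delta_X\|_1.$$

Now let $r''=(r_X,r'_Y)$ and $S=\{i:s_i=1\}$. Since the net outflows sum to zero, Lemma 1 gives

$$\langle s,\Psi(r)-\Psi(r'')\rangle=2\sum_{i\in S}\bigl(\Psi_i(r)-\Psi_i(r'')\bigr)\ge0.$$

Applying (2) to $r''$ and $r'$ yields $\langle s,\Delta\rangle\ge-2\|r_X-r_X'\|_M$. The two bounds on $\langle s,\Delta\rangle$ prove the lemma. ∎

**A damped iteration.** Fix $x\in[0,1]^X$. For $y\in[0,1]^Y$ and $i\in Y$, define

$$P_i(y)=M_iy_i-\Psi_i(x,y),\qquad T_i(y)=\min\{1,(e_i+P_i(y))/M_i\}.$$

Since $l_i\le M_i$, we have $P\ge0$, so $T$ maps the cube to itself. By (3) and $\partial\Psi_i/\partial r_i=l_i$, all partial derivatives of $P$ are nonnegative. Moreover, for $j\in Y$,

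$$\sum_{i\in Y}\frac{\partial P_i}{\partial y_j}=M_j+\sum_{a\in X}\frac{\partial\Psi_a}{\partial r_j}\le M_j.$$

Hence $\|P(y)-P(y')\|_1\le\|y-y'\|_M$, and $T$ is monotone and nonexpansive in $\|\cdot\|_M$.

For $y'=T(y)$ we have $\Psi_i(x,y')-e_i\le P_i(y)-P_i(y')$, with equality if $y'_i<1$. Consequently

$$\mathrm{err}_Y(x,T(y))\le\|P(y)-P(T(y))\|_1\le\|y-T(y)\|_M. \tag{4}$$

The iterates $y^t=T^t(\mathbf 1)$ decrease to a fixed point $y^*$, which has $\mathrm{err}_Y(x,y^*)=0$. Each iterate is nondecreasing in $e_Y$, and therefore so is $y^*$.

This fixed point can be irrational and badly conditioned even when $k=0$. Let $R$ owe $j$ one unit, let $i$ insure that debt, and let $i$ owe $R$ one unit. For $e_R=0$ and $e_i\le1$, we get $r_R=r_i=1-\sqrt{1-e_i}$. The next lemma shows that conditioning is good on average.

**Lemma 3.** *For every $x$ and $\delta>0$ there is a function $W(x,\delta)$ of $e_Y$ with $\mathbb E\,W(x,\delta)\le2n\delta/\sigma$ and the following property. Any two vectors with $X$-part $x$ and $\mathrm{err}_Y<\delta$ are at distance at most $W(x,\delta)$ in $\|\cdot\|_M$.*

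*Proof.* For $i\in Y$ and $t\ge0$, let $g_i(t)$ be the value of $y_i^*$ when $e_i$ is replaced by $t$. Put $g_i(t)=0$ for $t<0$. We claim that every $r$ with $r_X=x$ and $\mathrm{err}_Y(r)<\delta$ satisfies

$$g_i(e_i-\delta)\le r_i\le g_i(e_i+\delta).$$

For the upper bound, let $\hat r=(x,y^*)$ be computed with $e_i+\delta$ in place of $e_i$. Suppose that $S=\{j:r_j>\hat r_j\}$ contains $i$. All banks of $S$ lie in $Y$ and have $\hat r_j<1$, so

$$\sum_{j\in S}\Psi_j(\hat r)=\delta+\sum_{j\in S}e_j>\sum_{j\in S}\Psi_j(r).$$

This contradicts Lemma 1.

For the lower bound we may assume $e_i\ge\delta$. Compute $\hat r$ with $e_i-\delta$, and suppose that $S=\{j:\hat r_j>r_j\}$ contains $i$. Now $r_j<1$ on $S$, so

$$\sum_{j\in S}\Psi_j(\hat r)\le-\delta+\sum_{j\in S}e_j<\sum_{j\in S}\Psi_j(r),$$

which again contradicts Lemma 1.

Set $W=\sum_{i\in Y}M_i\bigl(g_i(e_i+\delta)-g_i(e_i-\delta)\bigr)$. The function $g_i$ is nondecreasing, takes values in $[0,1]$ and does not depend on $e_i$. Hence $\int(g_i(t+\delta)-g_i(t-\delta))\,dt\le2\delta$. By the density bound, each term of $W$ has expectation at most $2\delta/\sigma$. ∎

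**Lemma 4.** *Given a rational $x$ and a power of two $h\le K$, one can compute $r$ with $r_X=x$ and $\mathrm{err}_Y(r)<h$. The procedure is deterministic and does not read $e_X$. Its expected time is $\sigma^{-1}$ times a polynomial in $|\mathcal F|$, the bit length of $x$ and $\log(K/h)$.*

*Proof.* Let $\rho_t=\|y^t-y^{t+1}\|_M$, and let $t^*$ be the first index with $\rho_t<h/4$. The iterates decrease, so $\sum_t\rho_t\le K/2$ and $t^*\le2K/h$.

Fix $\delta$ and consider the indices with $\delta/2\le\rho_t<\delta$. If $t_0$ is the first, then (4) and Lemma 3 give

$$\sum_{t>t_0}\rho_t=\|y^{t_0+1}-y^*\|_M\le W(x,\delta).$$

There are thus at most $1+2W(x,\delta)/\delta$ such indices, and at most $1+4n/\sigma$ in expectation. Summing over $\delta=K,K/2,\dots,h/2$ gives

$$\mathbb E\,t^*\le(1+4n/\sigma)\log_2(4K/h).$$

To work with finite precision, put $\xi=h^2/(20K)$. Truncate $e_Y$ with $\ell_1$-error at most $\xi/2$, obtaining a map $\tilde T$. Iterate $\tilde T$ from $\mathbf 1$, rounding down after each step with error at most $\xi/2$ in $\|\cdot\|_M$. Stop at the first iterate $\tilde y$ with $\|\tilde y-\tilde T(\tilde y)\|_M\le h/2$, and return $(x,\tilde T(\tilde y))$. By (4) for $\tilde T$, its error on $Y$ is at most $h/2+\xi<h$.

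By nonexpansiveness, the $t$-th computed iterate is within $t\xi$ of $y^t$. At step $t^*$ the tested quantity is therefore at most $h/4+(2t^*+1)\xi\le h/2$. So the procedure stops by that step. ∎

### 3.2 From small errors to exact digits

This subsection places no restriction on $k$.

**Lemma 5.** *Given $b\ge1$, one can compute in time $\mathrm{poly}(|\mathcal F|,b)$ a polynomially bounded integer $b'\ge b$ and rationals $\mu,\eta>0$ such that the following hold with probability at least $1-2^{-b-1}$.*

1. *Every vector with $\mathrm{err}\le\eta$ has the same $b'$-digit report as some clearing vector.*
2. *Distinct clearing vectors have distinct $b'$-digit reports.*
3. *Two vectors with $\mathrm{err}\le\eta$ at $\ell_\infty$-distance at most $\mu$ have the same $b'$-digit report.*

*Proof.* We write $|\cdot|$ for the Euclidean norm. Define the powers of two

$$\Gamma=(64K^3)^n,\qquad\gamma=\frac{2^{-b-2}}{\Gamma},\qquad\tau=2^{-b'}=\frac{\gamma}{2K^2},\qquad\mu=\tau\gamma,\qquad\eta=\frac{\mu\gamma}{4K}.$$

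For $D\subseteq N$, write $d=|D|$ and $\psi(y)=\Psi_D(y,\mathbf 1)$, where $y\in\mathbb R^D$ and all other rates equal one. We exclude two events.

*First event.* For some $D\neq\emptyset$ and $y\in[0,1]^D$, we have $|\psi(y)-e_D|\le\gamma^2$, and $\psi'(y)$ has a singular value at most $\gamma$.

Divide $[0,1]^D$ into $\gamma^{-d}$ cubes of side $\gamma$. In each cube where this is possible, fix a point $y_0$ and a unit vector $v$ with $|v^{\mathsf T}\psi'(y_0)|\le\gamma$. These choices do not depend on $e$. If the event occurs in this cube, Taylor's formula gives

$$|e_D-\psi(y_0)|\le2K^2\gamma,\qquad|\langle v,e_D-\psi(y_0)\rangle|\le\Bigl(\sqrt n+\frac{Kn}{2}+1\Bigr)\gamma^2\le3K^2\gamma^2.$$

This region has volume at most $(6K^2)^d\gamma^{d+1}$, and $e_D$ has density at most $K^d$. Summing over cubes and sets $D$ bounds the probability by $(12K^3)^n\gamma\le\Gamma\gamma$.

*Second event.* For some $D$ and $y\in[0,1]^D$, we have $|\psi(y)-e_D|\le\mu$ and one of the following holds:

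- some $y_i$ is within $\mu$ of a multiple of $\tau$;
- some $j\notin D$ has $|\Psi_j(y,\mathbf 1)-e_j|\le\mu$.

Use cubes of side $\mu$. Within one cube, each asset involved is confined to an interval of length $4K^2\mu$. The first case needs at most $4n\mu^{1-d}/\tau$ cubes and involves $d$ assets. The second needs $\mu^{-d}$ cubes for each $j$ and involves $d+1$ assets. The total probability is at most $2^n\cdot5n(4K^3)^n\mu/\tau\le\Gamma\gamma$.

With probability at least $1-2\Gamma\gamma=1-2^{-b-1}$, neither event occurs. Assume this. Let $\mathrm{err}(r)\le\eta$, $D=\{i:r_i<1\}$ and $y=r_D$. Then:

- the matrix $J=\psi'(y)$ satisfies $\|J^{-1}\|\le1/\gamma$;
- each $y_i$ is more than $\mu$ away from all multiples of $\tau$, including $0$ and $1$;
- $\Psi_j(r)<e_j-\mu$ for all $j\notin D$.

The second property, applied to both vectors, proves Statement 3.

On the ball of radius $\gamma/(2K)$ around $y$, the map $z\mapsto z-J^{-1}(\psi(z)-e_D)$ has derivative of norm at most $1/2$. It moves $y$ by at most $\eta/\gamma\le\gamma/(4K)$. So it has a unique fixed point $z$ in this ball, and $|z-y|\le2\eta/\gamma=\mu/(2K)$.

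The margins above show that $(z,\mathbf 1)$ lies in the cube, has the same report as $r$ and satisfies (1). This proves Statement 1. (If $D=\emptyset$, then $r$ itself is clearing.)

Finally, two clearing vectors with the same report have the same set $D$ and are at distance at most $\tau\sqrt n\le\gamma/(2K)$. By uniqueness of the fixed point they coincide. ∎

### 3.3 Searching over the naked reference banks

**Cells.** Let $h\le K$ be a power of two. For $a\in X$, take the least integer $m\ge0$ with $M_a2^{-m}\le h$. Partition $[0,1]$ into the point $\{1\}$ and $2^m$ equal half-open intervals. A *cell of mesh $h$* is a product of such parts, one for each $a\in X$. There are $2^k$ cells of mesh $K$. Each cell splits into at most $2^k$ cells of mesh $h/2$, its *children*.

**The test.** For a cell $Q$ of mesh $h$ with centre $x^Q$, let $r^Q$ be the output of Lemma 4 on $(x^Q,h)$. Estimate $\mathrm{err}_X(r^Q)$ to within $h$. The cell *passes* if the estimate is at most $(k+2)h$.

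**Claim 1.** *If $r$ is clearing, the cell containing $r_X$ passes. Every passing cell has $\mathrm{err}_X(r^Q)\le(k+3)h$ and $\mathrm{err}(r^Q)\le(k+4)h$.*

*Proof.* If $r_X\in Q$, then $\|x^Q-r_X\|_M\le kh/2$, and the same coordinates of $x^Q$ and $r_X$ equal one. By Lemma 2,

$$\mathrm{err}_X(r^Q)\le\|\Psi_X(r^Q)-\Psi_X(r)\|_1\le(k+1)h.$$

So $Q$ passes. The second assertion follows from the test and Lemma 4. ∎

**Claim 2.** *Put $Z=21(17/\sigma)^k$. For each mesh there are numbers $\pi(Q)$, not depending on $e$, with*

$$\Pr[Q\text{ passes}\mid e_Y]\le\pi(Q)\qquad\text{and}\qquad\sum_Q\pi(Q)\le Z.$$

*Proof.* Let $A$ consist of those $a\in X$ for which $M_a>h$ and the factor of $Q$ is not $\{1\}$. Put $m=|A|$. Conditioning on $e_Y$ fixes $r^Q$. If $Q$ passes, then $e_A$ lies in the $\ell_1$-ball of radius $(k+3)h$ around $\Psi_A(r^Q)$. We may therefore take

$$\pi(Q)=\frac{(2(k+3)h)^m}{m!}\prod_{a\in A}\frac1{\sigma M_a}.$$

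At most $2^{k-m}\prod_{a\in A}(2M_a/h)$ cells have a given set $A$. The mesh and the sizes cancel, leaving

$$\sum_Q\pi(Q)\le\sum_{m=0}^k\binom km2^{k-m}\Bigl(\frac4\sigma\Bigr)^m\frac{(k+3)^m}{m!}\le\exp(k+3)\Bigl(2+\frac4\sigma\Bigr)^k\le Z.\qquad∎$$

Take $b',\mu,\eta$ from Lemma 5. Let $h_0$ be the largest power of two with

$$(k+4)h_0\le\eta,\qquad Kh_0\le\mu,\qquad Z\cdot\frac{2n(k+1)h_0}{\sigma}\le2^{-b-1}\frac\mu K. \tag{5}$$

Then $\log(K/h_0)$ is polynomial in $|\mathcal F|$ and $b$.

> **Algorithm 1.**
> 1. Test all cells of mesh $K$.
> 2. For $h=K/2,K/4,\dots,h_0$, test the children of the cells that passed in the previous round.
> 3. Collect the $b'$-digit reports of $r^Q$ for the cells that passed in the last round, removing duplicates with a trie.
> 4. Shorten each remaining report to $b$ digits and output the list.

**Theorem 1.** *On a $\sigma$-smooth network with $k$ naked reference banks, Algorithm 1 runs in expected time $(34/\sigma)^{k+1}\,\mathrm{poly}(|\mathcal F|,b)$, where the polynomial does not depend on $k$. With probability at least $1-2^{-b}$, its output consists of exactly one entry for each clearing vector, namely its $b$-digit report.*

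*Proof.* After the first round, a cell is tested only if its parent passes. The cost of Lemma 4 on that cell is a function of $e_Y$, and the rest of the test takes polynomial time. Condition on $e_Y$ and apply Claim 2. The expected cost of a round is then at most $2^kZ\sigma^{-1}\mathrm{poly}(|\mathcal F|,b)$. There are polynomially many rounds, which gives the time bound.

For correctness, put $\delta=(k+1)h_0$. The quantity $W(x^Q,\delta)$ also depends only on $e_Y$. Summing over cells of mesh $h_0$,

$$\mathbb E\sum_{Q\text{ passes}}W(x^Q,\delta)\le Z\cdot\frac{2n\delta}{\sigma}.$$

By (5) and Markov's inequality, with probability at least $1-2^{-b-1}$ all passing cells have $W(x^Q,\delta)\le\mu/K$. Assume this and the conclusions of Lemma 5.

By Claim 1, every $r^Q$ in Step 3 has error at most $\eta$. Its report is therefore that of a clearing vector.

Conversely, let $r$ be clearing. By Claim 1, the cell $Q$ of mesh $h_0$ containing $r_X$ is reached and passes. By (2), $\mathrm{err}_Y(x^Q,r_Y)\le kh_0<\delta$, and also $\mathrm{err}_Y(r^Q)<\delta$. Lemma 3 gives $\|r^Q_Y-r_Y\|_M\le\mu/K$. Since all sizes are at least $1/K$ and $Kh_0\le\mu$, we get $\|r^Q-r\|_\infty\le\mu$. By Statement 3 of Lemma 5, the report of $r$ is collected. By Statement 2, no two clearing vectors are merged. ∎

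**Corollary 1.** *A $\sigma$-smooth network has at most $21(17/\sigma)^k$ clearing vectors in expectation, regardless of $n$. With the time and failure bounds of Theorem 1, one can count them, decide SURVIVAL for every bank, and find the least and greatest numbers of defaults.*

*Proof.* When the algorithm succeeds, the number of clearing vectors is at most the number of passing cells in the last round, whose expectation is at most $Z$. Almost surely it succeeds for all large $b$, by the Borel–Cantelli lemma. Fatou's lemma gives the first assertion. The other quantities are read from the list. ∎

## 4 The limits of smoothed tractability

All hard instances in this section have a central CDS debtor, which owes no debts and holds more than the total notional of its CDSes. They also have a *sink*, a bank with positive external assets and no liabilities.

### 4.1 Simulating circuits with few CDSes

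A *layered circuit* has inputs $x_1,\dots,x_d\in[0,1]$ and the constant $1$ in layer $0$. A gate $g$ in layer $\ell\ge1$ has *argument* $\alpha_g(x)=\sum_jw_{g,j}u_j(x)$, summed over layer $\ell-1$, and *value* $u_g=\alpha_g^+$. The weights are integers of absolute value at most $\omega$, where $\omega\ge1$. Values are nonnegative, so a gate can copy a value to the next layer.

The circuit *computes* $F_1,\dots,F_d,U$ if its last layer contains distinct gates $p_a,q_a,o$ with arguments $F_a,-F_a,U$. For a circuit with $m$ gates and depth $\lambda$, put

$$L=2\omega(d+3)(m+d+1),\qquad\theta=L^{-\lambda}.$$

**The network.** We describe each bank by its *loss*, one minus its recovery rate. We use:

- a bank for each gate $g$, with loss $v_g$;
- holders $h_0,h_1,\dots,h_d$, with losses $s,x_1,\dots,x_d$;
- reference banks $R_0,\dots,R_d$, with losses $z_0,\dots,z_d$.

For $j$ in layer $0$, let $v_j$ stand for the corresponding $x_a$ or for $1$. Let $V=\sum_gv_g$, summed over gates, and define the affine forms

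$$\begin{aligned}
H&=(d+3)s-(d+2)+\sum_ax_a+V, & A_g&=\sum_jw_{g,j}v_j+\omega H,\\
A_{R_0}&=1-s+H, & A_{R_a}&=1-x_a-v_{p_a}+v_{q_a}+H\quad(a\ge1).
\end{aligned}$$

Adding the multiples of $H$ makes every coefficient of a loss nonnegative, so debts can implement these forms. The CDS on $R_0$ will force $H$ to be nearly zero.

For a gate or reference bank $i$, let each bank $j$ owe $i$ the coefficient of its loss in $A_i$, and set $e_i=L-A_i(\mathbf 1)$. This is nonnegative because $A_i(\mathbf 1)\le2\omega(1+d+m)$. Holder $h_a$ has no external assets and holds one CDS of notional $L^2$ on $R_a$.

So far each of these banks owes at most $L/2$. A debt to the sink brings its total to $L$. The description includes debts from a bank to itself. Deleting them leaves $\Psi$ unchanged, and hence also the clearing vectors, so we keep them in the analysis.

Now add an amount $\nu_i\in[0,\nu]$ to the external assets of each bank. The clearing conditions become

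$$\begin{aligned}
Lv_g&=(A_g-\nu_g)^+, & Lz_a&=(A_{R_a}-\nu_{R_a})^+,\\
s&=(1-Lz_0-\nu_{h_0}/L)^+, & x_a&=(1-Lz_a-\nu_{h_a}/L)^+.
\end{aligned}\tag{6}$$

**Lemma 6.** *Let $0\le\nu\le1/L$.*

1. *In every clearing vector, bank $o$ is solvent if $\theta U(x)\le-\nu$, and defaults if $\theta U(x)>\nu$.*
2. *Let $B=\prod_a[\beta_a,\beta'_a]\subseteq[6\nu,1-6\nu]^d$. Suppose that, for each $a$, $\theta F_a\ge6\nu$ on the face $x_a=\beta_a$ and $\theta F_a\le-6\nu$ on the face $x_a=\beta_a'$. Then some clearing vector has $x\in B$.*

*Proof.* Consider losses in $[0,1]$ that satisfy (6), except possibly the equations for the $x_a$. We have $Lv_g\le2\omega(1+d+V)$. Summing gives $V\le(1+d+V)/(d+3)$, so $V\le1$.

Write $\mathrm{clip}(t)=(1-(1-t)^+)^+$ for truncation to $[0,1]$. The equations for $s$ and $z_0$ give $|s-\mathrm{clip}(s-H)|\le2\nu$.

- If $H>2\nu$, this forces $s\le2\nu$. Then $H\le(d+3)s-1<0$, a contradiction.
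- If $H<-2\nu$, it forces $s\ge1-2\nu$. Then $H\ge1-2\nu(d+3)>0$, a contradiction.

Thus $|H|\le2\nu$. By induction, each gate $g$ in layer $\ell$ satisfies

$$\Bigl|\frac{A_g-\nu_g}{L}-L^{-\ell}\alpha_g(x)\Bigr|\le\nu,\qquad\text{and hence}\qquad|v_g-L^{-\ell}u_g(x)|\le\nu. \tag{7}$$

Indeed, layer $0$ is exact, and the error at each later layer is at most $(\omega m\nu+2\omega\nu+\nu)/L\le\nu$. Taking $g=o$ proves Statement 1.

By (7), the bound on $H$ and the equation for $z_a$, the right-hand side of the equation for $x_a$ is within $6\nu$ of $\mathrm{clip}(x_a+\theta F_a(x))$.

Consider the map that updates all losses by (6) and then projects $x$ onto $B$. It is continuous, and it maps the cube of losses to itself because external assets are nonnegative. By Brouwer's theorem it has a fixed point, to which the estimates above apply. If $x_a=\beta_a$, the right-hand side for $x_a$ is at least $\beta_a$. If $x_a=\beta'_a$, it is at most $\beta'_a$. So the projection changes nothing, and the fixed point is clearing. ∎

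### 4.2 The noise and the exponent are both needed

The randomised Exponential Time Hypothesis (ETH) says that 3-SAT has no bounded-error algorithm running in time subexponential in the number of variables. By the reduction of [CHKX06], it rules out bounded-error algorithms that detect a $d$-clique in a $q$-vertex graph in time $f(d)q^{o(d)}$, for any computable $f$.

**Theorem 2.** *The following hold for networks with a central CDS debtor.*

1. *Without noise, SURVIVAL is NP-hard with two CDS contracts.*
2. *There is an absolute constant $C$ such that, for all $q\ge k\ge3$, some $\sigma$-smooth network with $k$ CDSes and $1/\sigma\le q^C$ always has at least $q^{k-1}$ clearing vectors.*
3. *Under randomised ETH, no algorithm decides SURVIVAL on $\sigma$-smooth networks with success probability at least $3/4$ in expected time $f(k)(|\mathcal F|/\sigma)^{o(k)}$, for any computable $f$.*

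*Proof.* For Statement 1, take a 3-CNF formula on $p$ variables, and let $d=1$ and $F_1\equiv0$. Define $t_1=x$ and $t_{j+1}=2t_j-2(2t_j-1)^+$. Give the positive literal of variable $j$ the strength $(2t_j-1)^+$, and the negative literal the strength $(1-2t_j)^+$. Put

$$U(x)=\sum_{\text{clauses}}\bigl(1-2^p\cdot\text{total strength of the clause's literals}\bigr)^+.$$

A layered circuit of polynomial bit length computes $U$.

If $U(x)=0$, then setting variable $j$ to true exactly when $t_j>1/2$ satisfies the formula. Conversely, take a satisfying assignment and set $t_{p+1}=1/2$. Going backwards, put $t_j=1-t_{j+1}/2$ for true variables and $t_j=t_{j+1}/2$ for false ones. Each $2t_j-1$ with $j\le p$ is a nonzero multiple of $2^{-p}$ of the correct sign, so $U(t_1)=0$.

Apply Lemma 6 with $\nu=0$ and $B=\{x\}$. Every $x\in[0,1]$ occurs in a clearing vector, and $o$ is solvent exactly when $U(x)=0$. This proves Statement 1.

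For Statements 2 and 3, take a graph on $\{0,\dots,q-1\}$ and let $d=k-1$. Put $\zeta_a=4qx_a$. Let $F_a$ be the zigzag function of $\zeta_a$, with slopes $\pm1$, that equals $1$ at each $4j+1$ and $-1$ at each $4j+3$. Define

$$\chi_j(\zeta)=(\zeta-4j+1)^+-(\zeta-4j)^+-(\zeta-4j-4)^++(\zeta-4j-5)^+.$$

This equals $1$ on $[4j,4j+4]$ and vanishes outside $(4j-1,4j+5)$. Put

$$U(x)=-1+2\sum_{a<a'}\ \sum_{(i,j)\text{ equal or non-adjacent}}\bigl(\chi_i(\zeta_a)+\chi_j(\zeta_{a'})-1\bigr)^+.$$

A circuit of depth three with $O(d^2q^2)$ gates and $\omega=4q+1$ computes these functions. Give every bank size $(d+1)L^2$, and add independent uniform noise from $[0,\nu]$ with $\nu=\theta/6$. The network is $\sigma$-smooth with $1/\sigma=6(d+1)L^5$. Both $1/\sigma$ and $|\mathcal F|$ are at most $q^C$ for an absolute constant $C$.

For each tuple $(j_1,\dots,j_d)$ of vertices, the box given by $4j_a+1\le\zeta_a\le4j_a+3$ meets the conditions of Lemma 6. These $q^d$ boxes are disjoint, which proves Statement 2.

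If the tuple is a clique, then $U=-1$ on its box, so $o$ is solvent in some clearing vector. If there is no $d$-clique, then $U\ge1$ everywhere, so $o$ defaults in all of them. This holds for every outcome of the noise.

Given an algorithm as in Statement 3, sample the digits of the noise on demand and stop after twenty times the bound on its expected time. This decides the clique problem with probability at least $0.7$ in time $f(d+1)q^{o(d)}$, contradicting randomised ETH. ∎

### 4.3 Unrestricted networks

A PURE-CIRCUIT instance asks for values in $\{0,1,\bot\}$ on a set of nodes. Each node is the output of exactly one gate, and the nodes of a gate are distinct.

- NOT negates an input in $\{0,1\}$.
- NAND outputs $0$ if both inputs are $1$, and outputs $1$ if some input is $0$.
- PURIFY has two outputs, at least one of which lies in $\{0,1\}$. It copies an input in $\{0,1\}$ to both.

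The problem is PPAD-complete even when each node is an input to at most two gates [DFHM22].

**Theorem 3.** *Consider the problem of finding the $b$-digit report of one clearing vector of a $\sigma$-smooth network.*

1. *In time $\mathrm{poly}(|\mathcal F|,b)$ one can construct an instance of a PPAD problem such that, with probability at least $1-2^{-b}$, each of its solutions yields such a report.*
2. *The problem is PPAD-hard under randomised reductions for $\sigma=1/100$ and $b=2$, even with a central CDS debtor.*

*Proof.* For Statement 1, take $\eta$ from Lemma 5 and truncate $e$ with $\ell_1$-error at most $\eta/2$. Define $P$ and $\tilde T$ as in Section 3.1, now on all banks. By (2), $\|P(r)-P(r')\|_1\le3\|r-r'\|_M$. The first inequality of (4) does not use monotonicity, so

$$\mathrm{err}(\tilde T(r))\le3\|r-\tilde T(r)\|_M+\eta/2.$$

The map $\tilde T$ is a polynomial-time computable self-map of the cube, and its Lipschitz constant has polynomial bit length. Finding $r$ with $\|r-\tilde T(r)\|_\infty\le\eta/(3K)$ is therefore in PPAD [EY10, Proposition 2.2]. For such an $r$ we have $\mathrm{err}(\tilde T(r))\le\eta$, and Lemma 5 applies.

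For Statement 2, we adapt the gates of [IKV23, DHK24]. Each node becomes a bank that owes the sink one unit, has size $8$, and has independent external assets uniform on $[0,0.08]$. Write $w\leftarrow I$ to mean that such a bank $w$ holds CDSes paying $I$, so that $r_w=\min\{1,e_w+I\}$. Decode rate $1$ as $1$, rates below $1/4$ as $0$, and all other rates as $\bot$. The 2-digit report determines this decoding.

The rules $w\leftarrow2(1-r_u)$ and $w\leftarrow2(1-r_u)+2(1-r_v)$ implement NOT and NAND. For PURIFY with input $u$ and outputs $v,w$, add two more such banks $A,B$ and use

$$A\leftarrow2(1-r_u),\qquad v\leftarrow2(1-r_A),\qquad B\leftarrow\tfrac43(1-r_u),\qquad w\leftarrow4(1-r_B).$$

Bank $v$ decodes to $0$ if $r_u\le1/2$, and to $1$ if $r_u=1$. Bank $w$ decodes to $0$ if $r_u<1/4$. It decodes to $1$ if $r_u\ge1/2$, since then $r_B\le2/3+0.08<3/4$. So the gate is satisfied.

Each of these banks is debtor or reference of total notional at most $1+2\cdot\frac{10}3<8$. After adding uniform noise to the sink and the central debtor as well, the network is $\frac1{100}$-smooth. For every outcome of the noise, each clearing vector decodes to a solution. ∎

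## 5 Discussion and future work

With uncertain external assets, the cost of listing all clearing vectors is governed by the number of naked reference banks. Further banks, covered CDSes and defaulting sellers contribute only a polynomial factor. This suggests limiting the names on which naked protection may be sold, as a milder rule than a ban.

Our lower bound on the exponent concerns listing and SURVIVAL. For finding a single clearing vector we prove only Theorem 3, so a running time of $f(k)\,\mathrm{poly}(|\mathcal F|,1/\sigma,b)$ is not ruled out. The best constant in the exponent is also open. Finally, default costs destroy the conservation of money used in Lemmas 1–3, and would need a different approach.
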